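# The Best Root Bound from Two-Variable Cuts in Box-Constrained Quadratic Programming Takes Θ(n²) Branching Values in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The branch and cut algorithm of Audet, Hansen, Jaumard and Savard attaches an auxiliary variable to each branching value, but benefits from it only once it is fixed. We determine how far the root bound can be raised by cuts that involve two original variables and any auxiliary functions of one variable. There is a ceiling, which is a continuous roof dual. For a box-constrained quadratic program in $n$ variables, it is reached exactly with at most $20n$ branching values per variable, provided that each branching variable is also multiplied by $x_i$ and $x_i^2$. Some instances need $\Omega(n^2)$ auxiliary variables, of whatever kind. Without the products, or with auxiliary variables chosen before the objective, no finite number suffices even for $n=3$. For rational data, we compute the ceiling exactly, and branching values that come within $\epsilon$ of it, in time polynomial in the input size and $\log(1/\epsilon)$. In particular, submodular quadratic functions can be minimized over a box in polynomial time. The existence result extends to quadratic constraints under a Slater condition.

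**Key words:** Nonconvex quadratic programming, RLT, branch and cut, roof duality, submodularity, lower bounds.

## 1 Introduction

After scaling, a quadratically constrained quadratic program with bounded variables reads

$$QQP\qquad z^*=\min_{x\in[0,1]^n}\{Q^0(x):\ Q^k(x)\le b_k,\ k=1,\dots,\bar k\},$$

where each $Q^k$ has the form

$$f(x)=\sum_{i>j}C_{ij}x_ix_j+\sum_{i\in N}(c_ix_i^2+d_ix_i),\qquad N=\{1,\dots,n\},\quad n\ge2.$$

Linear constraints, and any products of them that one wishes to use, are counted among the $Q^k$. The problem is *box-constrained* if $\bar k=0$. We write $C_{ji}=C_{ij}$, and call $f$ *submodular* if every $C_{ij}\le0$.

Audet, Hansen, Jaumard and Savard [2] solve QQP with four classes of cuts, each involving at most two of the $x_i$. For each branching value $\alpha$, they introduce a variable $\delta_i(\alpha)$ that indicates whether $x_i\ge\alpha$. This keeps their cuts valid throughout the tree. The cuts are designed to act only when the variables $\delta$ are fixed. However, $\delta_i(\alpha)$ is common to all products containing $x_i$, so stronger cuts could use it to pass information between products without any branching. We ask how much can be gained in this way, and how many branching values it takes.

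The answer has three parts. First, such relaxations cannot exceed an explicit value $z_\infty$. In the box-constrained case, $20n$ branching values per variable reach it exactly, once the products $\delta_i(\alpha)x_i$ and $\delta_i(\alpha)x_i^2$ are linearized too. With constraints, the same number comes arbitrarily close to $z_\infty$, and reaches it under a Slater condition. Second, the products are needed, the values must depend on the instance, and the order $n^2$ of their total number cannot be reduced. Third, for rational box-constrained instances, $z_\infty$ and $\epsilon$-optimal branching values are computable in polynomial time. We make no claim about computational performance in practice.

Section 2 reviews earlier work and defines the relaxations. Section 3 proves the lower bounds. Section 4 gives a polynomial algorithm for submodular functions. Section 5 constructs the branching values and proves the main theorem.

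## 2 Linearization with Shared Variables

### 2.1 Survey

In 0-1 quadratic programming, convexifying each product separately gives the roof dual of Hammer, Hansen and Simeone [9]. This bound is the minimum of a submodular function of twice as many variables. Windheuser, Ishikawa and Cremers [17] use such a doubling for variables with finitely many values, and we borrow it below.

For continuous variables, sharing *all* functions of each variable gives the local consistency relaxation of a Markov random field. Wald and Globerson [16] study its exactness, and Ruozzi [12] describes it through graph covers. Bach [3] shows that relaxation to marginal distributions is exact for submodular functions, and approximates it by discretization. The exactness of the infinite relaxation in the submodular case is therefore known, and the form of $z_\infty$ is what these works suggest.

Finite relaxations with piecewise polynomial functions are studied by Fix and Agarwal [7] and by Bauermeister et al. [4]. Their error bounds decrease as a power of the number of pieces. Nie, Qu, Tang and Zhang [11] show that sharing polynomials of finite degree need not give exactness. Our contribution is exactness with $O(n)$ pieces per variable, whatever the coefficients, together with a matching lower bound.

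For submodular quadratic functions on a box, Burer, Natarajan and Willemsen [5] prove that a semidefinite relaxation is exact when $n\le3$. It has a gap for $n=4$, and Zhang and Wang [18] obtain gaps of order $n$. Discretization [3] takes time polynomial in $1/\epsilon$. Del Pia and Khajavirad [6] give an exact polynomial algorithm when the products form a forest. Such instances become submodular after some $x_i$ are replaced by $1-x_i$. We know of no earlier exact polynomial algorithm for the general submodular case.

### 2.2 Pairwise Relaxations

For each $i\in N$, let $\Phi_i$ be a finite-dimensional space of bounded functions on $[0,1]$ that contains $1,t,t^2$. Extend these three functions to a basis. The linearization $[\cdot]_\ell$ replaces $x_i^2$ by $v_i$, $x_ix_j$ by $w_{ij}$, and each further basis function of $x_i$ by an *auxiliary variable*. A *pair cut* is a function

$$\psi(x_i,x_j)=\gamma x_ix_j+\varphi(x_i)+\chi(x_j),\qquad \gamma\in\mathbb R,\ \varphi\in\Phi_i,\ \chi\in\Phi_j,\tag{1}$$

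that is nonnegative on $[0,1]^2$. Let $R(\Phi)$ be the projection on $(x,v,w)$ of the set where $[\psi]_\ell\ge0$ for all pair cuts. Define

$$z(\Phi)=\min\{[Q^0]_\ell:\ (x,v,w)\in R(\Phi),\ [Q^k]_\ell\le b_k\text{ for all }k\ge1\}.\tag{2}$$

If $\Phi_i$ contains the indicators $\delta_i(\alpha)$ of $x_i\ge\alpha$, the four classes of [2] consist of pair cuts.

Given finite sets $A_i\subset(0,1)$ of *branching values*, let $\Phi^A_i$ be spanned by $1,x_i,x_i^2$ and their products with $\delta_i(\alpha)$, $\alpha\in A_i$. It contains every continuous piecewise quadratic function with breakpoints in $A_i$.

This relaxation has an explicit form. On a rectangle, the convex hull of the points $(x_i,x_j,x_i^2,x_j^2,x_ix_j)$ is described by the products of the bounds and one $3\times3$ semidefinite constraint [1]. The disjunctive formulation over the rectangles thus represents $R(\Phi^A)$ with $(|A_i|+1)(|A_j|+1)$ such blocks for each pair.

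**Proposition 2.1** *For a box-constrained problem with objective $f$, $z(\Phi)$ is the supremum of the numbers $\zeta$ such that $f-\zeta$ is a sum of pair cuts.*

**Proof:** Any such $\zeta$ is at most $z(\Phi)$. Conversely, the cuts of a pair define the closed convex hull of the values of its variables, which is compact. Give each pair its own copy of these variables, distribute the univariate terms of $f$ among the pairs, and dualize the equations between copies. By the minimax theorem there is no duality gap. Each choice of multipliers writes $f=\sum f_{ij}$ with $f_{ij}$ of the form (1), and has dual value $\sum\inf f_{ij}$. The functions $f_{ij}-\inf f_{ij}$ are pair cuts. ∎

In such a sum we may take one cut per pair. Its coefficient $\gamma$ is then $C_{ij}$.

### 2.3 A Ceiling on the Bound

For $y,y'\in[0,1]^n$, consider the points

$$x_i=\frac{y_i+y_i'}2,\qquad v_i=\frac{y_i^2+y_i'^2}2,\qquad w_{ij}\in\Big\{\frac{y_iy_j+y_i'y_j'}2,\ \frac{y_iy_j'+y_i'y_j}2\Big\},\tag{3}$$

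where the choice is made separately for each pair. Let $R_\infty$ be the convex hull of all these points, a compact set. Let $z_\infty$ be the value of (2) with $R_\infty$ in place of $R(\Phi)$.

**Proposition 2.2** *For every $\Phi$, $z(\Phi)\le z_\infty\le z^*$.*

**Proof:** At a point (3), give the auxiliary variable for $\varphi(x_i)$ the value $(\varphi(y_i)+\varphi(y_i'))/2$. Each $[\psi]_\ell$ is then the mean of two values of $\psi$, so $R_\infty\subseteq R(\Phi)$. Taking $y=y'$ gives the second inequality. ∎

**Example 2.3** The convex function $(x_1+x_2+x_3-\frac32)^2$ has minimum $0$. The points $y=(0,0,0)$ and $y'=(1,1,1)$ give $x_i=v_i=\frac12$ and allow $w_{ij}=0$. Hence $z_\infty\le-\frac34$, and no choice of $\Phi$ closes the gap. ∎

## 3 Number of Auxiliary Variables Required

All the lower bounds come from one family of functions. For knots $0=t_0<t_1<\dots<t_m=1$, let

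$$s(x,u)=x^2+\sum_{j=1}^m\big(u_j^2-2(x-t_{j-1})u_j\big),\qquad x\in[0,1],\quad u_j\in[0,t_j-t_{j-1}].$$

Rescaling the $u_j$ to $[0,1]$ does not affect the arguments and leaves all coefficients in $[-2,2]$.

For fixed $x$, the best value $u_j(x)$ is the projection of $x-t_{j-1}$ on the range of $u_j$. Write $P_t(x)=\max\{x-t,0\}^2$. The minimum of the $j$th term is $-M_j(x)$, where

$$M_j=P_{t_{j-1}}-P_{t_j},\qquad M_j'(x)=2u_j(x),\qquad \sum_jM_j(x)=x^2.$$

Thus $s\ge0$, with equality along the whole curve $u=u(x)$. The instances below are box-constrained and submodular, so $z_\infty=z^*=0$ by Theorem 5.3(i).

### 3.1 Three Variables

Let $s_t$ be the function $s$ with knots $0,t,1$, and let $\Phi_x$ be the space attached to $x$. The spaces attached to $u_1$ and $u_2$ are arbitrary.

**Lemma 3.1** *If $z(\Phi)>-\epsilon$ for the objective $s_t$, then $0\le\varphi-P_t\le\epsilon$ for some $\varphi\in\Phi_x$.*

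**Proof:** Write $s_t+\epsilon$ as a sum of three pair cuts. The cut on $(u_1,u_2)$ has no product term. It is therefore a sum of two nonnegative univariate functions, which we absorb into the other two cuts. These become

$$u_j^2-2(x-t_{j-1})u_j+\varphi_j(x)\ge0,\qquad j=1,2,$$

with $\varphi_j\in\Phi_x$ and $\varphi_1+\varphi_2=x^2+\epsilon$. Hence $\varphi_j\ge M_j$, and the two differences add up to $\epsilon$. Take $\varphi=\varphi_2$, as $M_2=P_t$. ∎

The first consequence concerns the variables used in [2], wherever the branching values are placed.

**Proposition 3.2** *If $\Phi_x$ is spanned by $1,x,x^2$ and $k$ indicators $\delta(\alpha)$, then $z(\Phi)\le-1/(64(k+1))$ for the objective $s_{1/2}$.*

**Proof:** Suppose $z(\Phi)>-\epsilon$. By Lemma 3.1, there is a quadratic $p$ such that $P_{1/2}-p$ varies by at most $\epsilon$ on each of at most $k+1$ intervals covering $[0,1]$.

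Its derivative $r$ is affine on each half of $[0,1]$ and satisfies $r(0)-2r(\frac12)+r(1)=1$. So $\mu=\max|r|\ge\frac14$, and $r$ is $4\mu$-Lipschitz. It follows that $|r|\ge\frac18$ on an interval of length $\frac18$. There $P_{1/2}-p$ changes by at least $\frac1{64}$, whence $(k+1)\epsilon\ge\frac1{64}$. ∎

The second concerns arbitrary auxiliary variables chosen before the objective.

**Proposition 3.3** *For every space $\Phi_x$ of dimension $k$, there is a $t$ such that $z(\Phi)\le-k^{-5/2}/512$ for the objective $s_t$.*

**Proof:** Let $h=1/(6k+2)$, and suppose $z(\Phi)>-\epsilon$ for every multiple $t\in(0,1)$ of $h$. For $r=1,\dots,2k$, put $a_r=(3r-2)h$ and

$$D_r=P_{a_r}-3P_{a_r+h}+3P_{a_r+2h}-P_{a_r+3h}.$$

This function vanishes outside $(a_r,a_r+3h)$ and equals $h^2$ at $a_r+h$. The matrix $(D_r(a_{r'}+h))_{r,r'}$ is therefore $h^2$ times the identity of order $2k$.

By Lemma 3.1, each $D_r$ is uniformly within $4\epsilon$ of an element of $\Phi_x$. So this matrix is within Frobenius distance $8k\epsilon$ of a matrix of rank at most $k$. That distance is at least $h^2\sqrt k$. Since $6k+2<8k$, we obtain $\epsilon>k^{-5/2}/512$. ∎

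### 3.2 Many Variables

**Proposition 3.4** *For $n=2m$, there is a submodular box-constrained instance on which $z(\Phi)=z_\infty$ requires at least $m(m-1)$ auxiliary variables. If $\Phi=\Phi^A$, it requires at least $m(m-1)$ branching values in total.*

**Proof:** Take the knots $t_j=j/m$ and $f=\sum_{i=1}^m s(x_i,u)$. Suppose $z(\Phi)=0$. For $\epsilon>0$, write $f+\epsilon$ as a sum of pair cuts. Since $f$ vanishes at $(t,\dots,t,u(t))$, every cut is at most $\epsilon$ at these points.

Let $-2x_iu_j+\varphi(x_i)+\chi(u_j)$ be the cut on $(x_i,u_j)$. Comparing its values at $(t',u_j(t))$ and $(t,u_j(t))$ gives

$$\varphi(t')-\varphi(t)\ge M_j'(t)(t'-t)-\epsilon\qquad\text{for all }t,t'\in[0,1].$$

Sum this over $p$ equal steps from $0$ to $t$, and again over the steps from $t$ back to $0$. As $M_j'$ is $2$-Lipschitz and $M_j(0)=0$,

$$|\varphi(t)-\varphi(0)-M_j(t)|\le p\epsilon+1/p .$$

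Taking $\epsilon=p^{-2}\to0$ shows that $M_j$ is a uniform limit of functions in $\Phi_i$. That space is finite-dimensional, so it contains every $M_j$, and hence $P_{1/m},\dots,P_{(m-1)/m}$.

These $m-1$ functions are linearly independent modulo quadratics. Moreover, $P_{j/m}\in\Phi_i^A$ forces $j/m\in A_i$. Both statements hold for each of $x_1,\dots,x_m$. ∎

## 4 Minimization of a Submodular Quadratic Function

A submodular quadratic $g$ satisfies $g(p\wedge q)+g(p\vee q)\le g(p)+g(q)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

### 4.1 Least Minimizers

For a set $S$ of indices, an *$S$-slice* is obtained by fixing the variables outside $S$ and letting those in $S$ range over $[0,1]$. The first two parts of the next lemma are due to Topkis [15].

**Lemma 4.1** *Let $g$ be a submodular quadratic with Hessian $H$.*

*(i) On each $S$-slice, $g$ has a least minimizer $p$.*

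*(ii) If $q$ minimizes $g$ on an $S$-slice whose fixed values are at least those of $p$, then $p\le q$.*

*(iii) Let $U=\{i\in S:0<p_i<1\}$. Then $\partial_ig(p)=0$ for $i\in U$, and $H_{UU}$ is positive definite.*

**Proof:** The minimizers form a compact set that is closed under $\wedge$, which gives (i). In (ii), $p\wedge q$ lies in the slice of $p$, and $p\vee q$ in that of $q$. By submodularity both are minimizers, so $p\le p\wedge q$.

In (iii), optimality gives the equations and shows that $H_{UU}$ is positive semidefinite. If $e$ is a small vector of its kernel, then $p+e$ and $p-e$ are minimizers. Since $p$ is least, $e=0$. ∎

### 4.2 Cells

Let $f$ be submodular and rational, scaled so that $|f|\le1$ on $[0,1]^n$. By Lemma 4.1(iii), its least minimizer $x^*$ solves a nonsingular linear system. Thus $x^*$ and $f^*=f(x^*)$ have polynomial size. We can therefore compute a power of two $\tau\le\frac14$, of polynomial size, such that every $x_i^*$ lies in $\{0,1\}\cup[\tau,1-\tau]$.

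Set $\theta=1/(2n^2)$. Divide each of $[\tau,2\tau],[2\tau,4\tau],\dots,[\frac14,\frac12]$ into $2n^2$ equal closed intervals. Add their mirror images about $\frac12$, and the degenerate intervals $\{0\}$ and $\{1\}$. These intervals are totally ordered, and each has length at most $\theta$ times its distance to $\{0,1\}$.

A *cell* is a product $B=B_1\times\dots\times B_n$ of such intervals. Cells form a lattice under the coordinatewise order. For $\Delta>0$, define

$$F(B)=\min_{x\in B}f(x)-f^*,\qquad G_\Delta(B)=\min_{x\in B}\Big\{f(x)+\theta^2\Delta\sum_{i:\,|B_i|>0}\Big(\frac{x_i-\min B_i}{|B_i|}\Big)^2\Big\},$$

where $|B_i|$ denotes length. Then

$$0\le G_\Delta-f^*-F\le n\theta^2\Delta.\tag{4}$$

**Proposition 4.2** *The functions $F$ and $G_\Delta$ are submodular on the lattice of cells. If $F(B)\le\Delta$, the problem defining $G_\Delta(B)$ is convex.*

**Proof:** If $x\in B$ and $x'\in B'$, then $x\wedge x'\in B\wedge B'$ and $x\vee x'\in B\vee B'$. In each coordinate, these operations either keep or exchange the pairs $(B_i,x_i)$ and $(B_i',x_i')$. The total of the added terms is unchanged, so submodularity follows from that of $f$.

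Now let $x$ minimize $f$ on $B$, and let $|e_i|\le|B_i|$ for all $i$. The points $x\pm e/\theta$ lie in $[0,1]^n$. With $H$ the Hessian of $f$,

$$\theta^{-2}e^THe=f(x+e/\theta)+f(x-e/\theta)-2f(x)\ge-2\Delta.$$

By homogeneity, $\frac12e^THe\ge-\theta^2\Delta\max_i(e_i/|B_i|)^2$ for every $e$ supported on the nondegenerate intervals. The added terms compensate for this. ∎

### 4.3 Description of the Algorithm

We use two published results. Rational convex quadratic programs are solvable exactly in polynomial time [10]. A submodular function on a lattice of sets described by implications between elements can be minimized in polynomial time, with evaluations on that lattice only [13]. Gómez and Han [8] combine these two tools for convex problems with indicator variables. Here, convexity holds only on a sublattice that the algorithm must maintain.

Identify $B$ with the set $\{(i,I):I\le B_i\}$. A *test* is a condition "$B_i\ge I$ and $B_j\le J$", where $i=j$ is allowed. The cells that fail all the tests of a given list form a sublattice described by implications and exclusions.

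**ALGORITHM.** Start with $\Delta=2$ and the lattice $\mathcal L$ of all cells. Repeat the following three steps.

- Compute $\mu=\min_{\mathcal L}G_\Delta$, and let $\mathcal N=\{B\in\mathcal L:G_\Delta(B)\le\mu+n\theta^2\Delta\}$.
- For each test, decide whether some member of $\mathcal N$ passes it, by minimizing $G_\Delta$ over the cells of $\mathcal L$ that pass it.
- Replace $\mathcal L$ by the set of cells that fail every test passed by no member of $\mathcal N$. Halve $\Delta$. ∎

**Theorem 4.3** *The minimum and the least minimizer of a rational submodular quadratic function on $[0,1]^n$ can be computed exactly in polynomial time.*

**Proof:** Fix a cell $B^*$ containing $x^*$. We show that $B^*\in\mathcal L$ and $F\le\Delta$ on $\mathcal L$ at the start of each iteration. Both statements hold initially.

If they hold, then (4) gives $f^*\le\mu\le f^*+n\theta^2\Delta$. It also gives $B^*\in\mathcal N$, and $F\le2n\theta^2\Delta$ on $\mathcal N$. In particular $B^*$ stays in $\mathcal L$.

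Let $B$ belong to the new lattice. For all $i,j$, some $B^{ij}\in\mathcal N$ satisfies $B^{ij}_i\ge B_i$ and $B^{ij}_j\le B_j$. As in Topkis's description of sublattices [14],

$$B=\bigvee_i\bigwedge_jB^{ij},$$

because the $i$th meet is at most $B$ and agrees with it in coordinate $i$. Being nonnegative and submodular, $F$ is subadditive under both $\wedge$ and $\vee$. Hence $F(B)\le2n^3\theta^2\Delta\le\Delta/2$, which completes the induction.

By Proposition 4.2, every evaluation of $G_\Delta$ is a convex quadratic program, so each iteration takes polynomial time. After polynomially many iterations, $\mu$ is close enough to $f^*$ to recover it by continued fractions.

Finally, $x_i^*=0$ if and only if imposing $x_i=0$ leaves the minimum unchanged. Likewise, $x_i^*<1$ if and only if imposing $x_i\le1-\tau$ leaves it unchanged. After rescaling, these are problems of the same type. Lemma 4.1(iii) determines the remaining coordinates. ∎

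## 5 Selection of the Branching Values

The branching values will be the coordinates of the vertices of a single polygonal path. In Sections 5.1 and 5.2, $f$ is submodular with real coefficients and $f(0)=0$, and $f^*$ is its minimum on $[0,1]^n$.

### 5.1 Cuts Generated by a Path

Let $x(\sigma)$ be a polygonal path from $(0,\dots,0)$ to $(1,\dots,1)$ that is *monotone*, i.e., nondecreasing in every coordinate. Put

$$h_i(\sigma)=\int_0^\sigma\partial_if\,dx_i,$$

and call $\sum_i\min_\sigma h_i(\sigma)$ the *value* of the path. These integrals are a continuous form of the greedy algorithm; compare [3].

**Proposition 5.1** *Let $A_i$ consist of the $i$th coordinates of the vertices of the path, other than $0$ and $1$. If the path has value $\zeta$, then $f-\zeta$ is a sum of pair cuts for $\Phi^A$.*

**Proof:** Define $\varphi_{ij}(t)=\int_0^\sigma x_j\,dx_i$, for any $\sigma$ with $x_i(\sigma)=t$. This function is well defined, continuous and piecewise quadratic with breakpoints in $A_i$.

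It satisfies Young's inequality. Indeed, let $a=x_i(\sigma)$ and $b=x_j(\sigma')$, where by symmetry $\sigma\le\sigma'$. Then

$$\varphi_{ij}(a)+\varphi_{ji}(b)=a\,x_j(\sigma)+\int_\sigma^{\sigma'}x_i\,dx_j\ge ab.$$

As a function of $t=x_i$, we have $h_i=c_it^2+d_it+\sum_{j\ne i}C_{ij}\varphi_{ij}(t)$. Therefore, on the whole box,

$$f(x)-\zeta=\sum_i\big(h_i(x_i)-\min h_i\big)+\sum_{i>j}|C_{ij}|\big(\varphi_{ij}(x_i)+\varphi_{ji}(x_j)-x_ix_j\big).\tag{5}$$

Every term is a pair cut. ∎

### 5.2 Construction of the Path

The idea is to raise one variable while keeping the others optimal. When the minimizer jumps, some variable leaves $0$, and we cross the jump by raising that variable in the same manner. Each variable leaves $0$ only once, which keeps the number of vertices linear.

Choose an integer $T$ larger than every $|\partial_if|$ on the box, and let

$$g(x_0,x)=f(x)-x_0\sum_{i\in N}x_i,\qquad x_0\in[-T,T].$$

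This function is submodular. Slices and minimizers below refer to $g$, with $S\subseteq N$. Fix $\eta=2^{-r}$ for a positive integer $r$, and call its multiples *grid values*. Two mutually recursive procedures draw the path.

**Sweep$(S,k,p,b)$.** Here $k\notin S$, the point $p$ is the least minimizer of its $S$-slice, and $b\ge p_k$. The coordinates of $p$ outside $S$, and $b$, are grid values.

- For $t=p_k,p_k+\eta,\dots,b$, let $p^t$ be the least minimizer of the $S$-slice obtained by moving $x_k$ to $t$. These points are nondecreasing by Lemma 4.1(ii).
- Group them into maximal *runs*, on which the same coordinates of $S$ equal $0$ and the same ones equal $1$.
- Join the first and last points of each run by a *run segment*, possibly of length zero.
- Join consecutive runs by Link$(S,p^t,p^{t+\eta})$.

**Link$(S,p,q)$.** Here $p$ is the least minimizer of its $S$-slice, and $q$ is a minimizer of its own. For $i\notin S$, $p_i$ is a grid value and $0\le q_i-p_i\le\eta$. Thus $p\le q$.

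- *Long link.* If some $k\in S$ has $p_k=0<q_k$, choose one as the *pivot*, and let $b$ be $q_k$ rounded down to a grid value. Perform Sweep$(S\setminus\{k\},k,p,b)$ and then Link$(S\setminus\{k\},p^b,q)$.
- *Short link.* Otherwise, join $p$ to $q$ by a segment. ∎

Each call meets the stated requirements, and the recursion ends because $S$ shrinks at every long link. The path is the result of Sweep$(N,0,(-T,0,\dots,0),T)$. It is monotone, and by the choice of $T$ it ends at $(T,1,\dots,1)$.

**Proposition 5.2** *There is a monotone path with at most $5n+1$ segments and value at least $f^*$. For rational $f$, a rational monotone path with at most $5n+1$ segments and value at least $f^*-\epsilon$ can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*

**Proof:** We analyze the path above, and delete the coordinate $x_0$ at the end. Constants in $O(\eta)$ depend on $f$ but not on $\eta$.

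*Number of segments.* Consider a long link with pivot $k$. In the links nested inside it, $k\notin S$. In those that begin after it ends, $x_k>0$. So the pivots are distinct, and there are at most $n$ long links and $n+1$ sweeps.

In a short link between two runs, no coordinate of $S$ leaves $0$, so some coordinate reaches $1$. There are at most $n$ such links. Every other short link is the second call of a long link, so there are at most $n$ of those too.

Each sweep has one more run than it has links between runs. Hence there are at most $(n+1)+2n$ run segments, and at most $5n+1$ segments in all.

*Short links have length $O(\eta)$.* Let $e=q-p\ge0$ and $U=\{i\in S:0<p_i<1\}$. Then $e_i=0$ on $S\setminus U$, and $e_i\le\eta$ outside $S$. For $i\in U$ we have $\partial_ig(p)=0$, and $\partial_ig(q)\le0$ because $q_i>0$. With $H$ the Hessian of $g$, this gives $e_U^T(He)_U\le0$, so

$$e_U^TH_{UU}e_U\le O(\eta)\|e_U\|.$$

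By Lemma 4.1(iii), $H_{UU}$ is positive definite. Hence $\|e\|=O(\eta)$.

*Integrals along a call.* Let $W_i=\int\partial_ig\,dx_i$, measured from the start of the call under consideration. We prove the following statements by induction on $|S|$.

(a) In Link$(S,\cdot,\cdot)$, every $W_i$ is at least $-O(\eta)$ throughout, and $|W_i|=O(\eta)$ at the end.

(b) In Sweep$(S,\cdot,\cdot,\cdot)$, every $W_i$ with $i\in S$ is at least $-O(\eta)$ throughout, and $|W_i|=O(\eta)$ on the run segments.

First, (a) implies (b) for the same $S$. On a run segment, for $i\in S$, either $x_i$ is constant or $\partial_ig$ vanishes at both ends. In the latter case $\partial_ig$, being affine, vanishes all along the segment. So $W_i$ changes only in the links between runs, of which there are at most $2n$.

Statement (a) holds for short links by their length, and this covers $S=\emptyset$. Consider a long link with pivot $k$. A variable outside $S$ moves by at most $\eta$, so its $W_i$ is $O(\eta)$. For $i\in S\setminus\{k\}$, the lower bound follows from the induction hypothesis for the two calls.

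It remains to treat $W_k$. A point $\xi$ on a run segment of the sweep lies in the $S$-slice of $p$, so $g(\xi)\ge g(p)$. By (b), at that point

$$W_k=g(\xi)-g(p)-\sum_{i\in S\setminus\{k\}}W_i\ge-O(\eta).$$

The rest of the long link consists of links on $S\setminus\{k\}$. Each starts at such a point $\xi$ and moves $x_k$ by at most $\eta$. So $W_k\ge-O(\eta)$ throughout.

At the end, $\sum_iW_i=g(q)-g(p)\le O(\eta)$, because the slice of $q$ contains a point within $\eta$ of $p$ in every coordinate. With the lower bounds, this gives $|W_i|=O(\eta)$ for all $i$ and proves (a).

*Value of the path.* Let $\sigma_0$ be a point on a run segment of the outermost sweep at which $x_0=0$. For $i\in N$,

$$h_i(\sigma)=W_i(\sigma)+\int_0^\sigma x_0\,dx_i.$$

The last integral is smallest at $\sigma_0$, since the path is monotone. By (b), $h_i(\sigma)\ge h_i(\sigma_0)-O(\eta)$ for all $\sigma$. Since $\sum_ih_i(\sigma_0)=f(x(\sigma_0))\ge f^*$, the value is at least $f^*-O(\eta)$.

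Monotone paths with $5n+1$ segments, possibly degenerate, form a compact set of vertex lists, and the value is continuous on this set. Letting $\eta\to0$ proves the first statement.

*Computation.* For rational $f$, positive definite principal submatrices of $H$ have least eigenvalue at least $2^{-\mathrm{poly}}$. Each of the at most $n$ levels of the induction multiplies the constants by a polynomial in $n$. The final constant is thus at most $2^{\mathrm{poly}}$, and it suffices to take $r$ polynomial in the input size and $\log(1/\epsilon)$.

The fixed coordinates of every slice used in a sweep are grid values, so Theorem 4.3 computes any $p^t$ in polynomial time. The ends of the at most $3n+1$ runs are found by bisection. ∎

### 5.3 The Best Root Bound

Call $f$ *balanced* if it becomes submodular when some of the $x_i$ are replaced by $1-x_i$.

**Theorem 5.3**

*(i) Every box-constrained instance has sets $A_i$ of at most $20n$ branching values such that $z(\Phi^A)=z_\infty$. If the objective is balanced, then $5n$ values per variable suffice, and $z_\infty=z^*$.*

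*(ii) For rational box-constrained instances, $z_\infty$ can be computed exactly in polynomial time. Rational sets $A_i$ of at most $20n$ values with $z(\Phi^A)\ge z_\infty-\epsilon$ can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*

*(iii) For every instance of QQP and every $\zeta<z_\infty$, there are sets $A_i$ of at most $20n$ values with $z(\Phi^A)\ge\zeta$. If some point of $R_\infty$ satisfies all constraints $[Q^k]_\ell\le b_k$ strictly, they can be chosen so that $z(\Phi^A)=z_\infty$.*

**Proof:** Let $f$ be the objective of a box-constrained instance. If $f$ is balanced, change variables to make it submodular, and drop the constant term. The path of Proposition 5.2 has at most $5n$ vertices besides its ends. Proposition 5.1 gives $z(\Phi^A)\ge z^*$, and Proposition 2.2 gives equality throughout.

For general $f$, define

$$\begin{aligned}2\hat f(y,y')={}&\sum_i\big(c_i(y_i^2+y_i'^2)+d_i(y_i+y_i')\big)\\&+\sum_{i>j:\,C_{ij}<0}C_{ij}(y_iy_j+y_i'y_j')+\sum_{i>j:\,C_{ij}>0}C_{ij}(y_iy_j'+y_i'y_j).\end{aligned}$$

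Each value of $\hat f$ on $[0,1]^{2n}$ is the value of $[f]_\ell$ at a point (3). Hence $\min\hat f\ge z_\infty$. Moreover $\hat f(x,x)=f(x)$, and $\hat f$ is submodular in the $2n$ variables $y_i$ and $1-y_i'$.

Propositions 5.1 and 5.2 give an identity (5) for $\hat f$, with $\zeta\ge\min\hat f$ and at most $10n$ breakpoints per variable. Set $y=y'=x$ in it. This writes $f-\zeta$ as a sum of pair cuts, with at most $20n$ breakpoints for each $x_i$. Therefore

$$z(\Phi^A)\ge\min\hat f\ge z_\infty\ge z(\Phi^A),$$

which proves (i). It also shows that $z_\infty=\min\hat f$. Part (ii) now follows from Theorem 4.3 and the second statement of Proposition 5.2, both applied to $\hat f$.

For (iii), let $L_\lambda=Q^0+\sum_k\lambda_k(Q^k-b_k)$. As $R_\infty$ is compact and convex,

$$z_\infty=\sup_{\lambda\ge0}\ \min_{R_\infty}\,[L_\lambda]_\ell,$$

and the supremum is attained under the Slater condition. For any $\lambda\ge0$, part (i) applied to $L_\lambda$ provides sets $A_i$ such that

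$$z(\Phi^A)\ge\min_{R(\Phi^A)}[L_\lambda]_\ell=\min_{R_\infty}\,[L_\lambda]_\ell.$$

Choose $\lambda$ so that the last quantity is at least $\zeta$, or equals $z_\infty$ under the Slater condition. ∎

Together with Proposition 3.4, the theorem shows that the total number of branching values needed to reach $z_\infty$ on box-constrained instances is $\Theta(n^2)$ in the worst case. Any further improvement requires branching, or cuts that are not implied by pair cuts. We leave open the best constant in this count, and whether the branching values can be found efficiently from the solutions of successive relaxations alone, as they are in [2].
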